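# REGULARIZATION BY INNER-ITERATION GMRES METHODS FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory for BA- and AB-GMRES preconditioned by stationary inner iterations describes the solution reached at termination. For noisy data or a numerically rank-deficient matrix, that solution can be useless, and the earlier iterates are what matter. We prove that both methods, in exact arithmetic and stopped by the discrepancy principle, are regularization methods. We assume only that the splitting $M-N$ of the normal matrix is such that $M+N$ has a positive definite symmetric part, which covers the nonsymmetric SOR and Kaczmarz sweeps. The constants depend on the discrepancy factor and on two norm bounds for the splitting, and not otherwise on the size, rank, or condition number of the matrix. BA-GMRES admits every discrepancy factor larger than 1. AB-GMRES requires a factor above an explicit threshold. It then attains the optimal order of accuracy for source exponents up to $1/2$, provided that the number of inner iterations is not too large for the noise level. For SOR sweeps on normalized rows, both the threshold and the exponent $1/2$ are sharp in the worst case.

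**Key words.** least squares problems, GMRES method, inner-outer iteration, Kaczmarz method, regularization, discrepancy principle, near breakdown

**AMS subject classifications.** 65F08, 65F10, 65F20, 65F22

## 1. Introduction.

We study least squares problems

$$\min_{z\in\mathbf R^n}\|b-Az\|,\qquad b=Ax+e,\qquad \|e\|\le\delta, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has arbitrary rank and arbitrarily small singular values, $\delta>0$, and $x$ is the vector to be recovered. BA-GMRES applies GMRES to $BAz=Bb$. AB-GMRES applies it to $ABu=b$ and sets $z=Bu$ [11].

Let $G=A^{\mathsf T}A$ for BA-GMRES and $G=AA^{\mathsf T}$ for AB-GMRES. Take a splitting $G=M-N$, and put

$$H=M^{-1}N,\qquad C^{(\ell)}=\sum_{i=0}^{\ell-1}H^iM^{-1}.$$

Preconditioning by $\ell\ge1$ inner iterations means $B=C^{(\ell)}A^{\mathsf T}$ and $B=A^{\mathsf T}C^{(\ell)}$, respectively. We assume exact arithmetic, a zero initial iterate, and no restarts. Morikuni and Hayami proved the following.

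THEOREM 1.1 ([15, Theorems 4.7, 5.6]). *Suppose that $\lim_jH^j$ exists. Then BA-GMRES reaches a least squares solution without breakdown for every $b$, and AB-GMRES reaches the minimum-norm solution without breakdown for every $b\in\mathcal R(A)$.*

This theorem gives no protection against perturbations. An arbitrarily small change of a rank-deficient $A$ can make the solution it describes arbitrarily large. A small change of $b$ can destroy the consistency required by AB-GMRES. Robustness on such problems requires that GMRES reach the noise level *before* its iterates blow up and its Hessenberg matrix becomes nearly rank-deficient.

We prove that it does. Our assumption is that $W=M+N$ satisfies

$$\tfrac12(W+W^{\mathsf T})\succeq\eta I,\qquad \|W\|\le\gamma\eta,\qquad \|W\|+\|G\|\le\beta\eta \tag{1.2}$$

for some $\eta>0$. The first condition is that of Keller [13], and the other two only define $\gamma,\beta\ge1$. All the specific inner iterations in [15] satisfy (1.2). We stop by the discrepancy principle, that is, at the first $k\ge0$ for which

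$$\|b-Ax_k\|\le\tau\delta. \tag{1.3}$$

For AB-GMRES and $\tau>\gamma$, we show that (1.3) is met without breakdown, and that

$$\|x_k-x\|\le c\Big\{\inf_{w}\Big(\|x-A^{\mathsf T}w\|+\sqrt{\delta\|w\|}\Big)+\delta\sqrt{\ell/\eta}\Big\}. \tag{1.4}$$

Here $c$ depends only on $\beta$, $\gamma$, and $\tau$. The infimum expresses an approximate source condition in the sense of Hofmann [12]. For BA-GMRES we prove an analogous bound for every $\tau>1$.

For conjugate gradient methods, regularization theory goes back to Nemirovskii [18]; see also [6], [9]. It relies on symmetry and on orthogonal polynomials with real zeros. It covers symmetric positive definite preconditioners after a change of inner product, but it does not cover SOR. In general, GMRES need not regularize well [8]. Calvetti, Lewis, and Reichel [2] proved convergence as $\delta\to0$ when the noise-free problem is solved in finitely many steps. Nearly singular systems and the conditioning of the Hessenberg matrix were studied in [1], [3], [16]. Hansen, Hayami, and Morikuni [10] use AB- and BA-GMRES as regularization methods. They note that the theory is incomplete, rely on experiments when $B\ne A^{\mathsf T}$, and leave Kaczmarz preconditioning for future work. Stationary iterations alone are linear in $b$, and were analyzed by Plato [19] and, for Kaczmarz-type methods, in [5], [14]. We know of no published bound like (1.4) for GMRES with nonsymmetric inner iterations.

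Section 2 compares GMRES with a weighted mean of the stationary iterates, for any power-bounded iteration matrix. Section 3 estimates this mean under (1.2). Sections 4 and 5 give the main theorems for BA- and AB-GMRES. Section 6 proves sharpness, and section 7 concludes.

Norms are Euclidean or spectral. $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ are the range and null space. $\bar H_k$ is the $(k+1)\times k$ Hessenberg matrix of GMRES.

## 2. GMRES method on linear systems including the nearly singular case.

Let $T$ be a real square matrix with

$$\Gamma=\sup_{j\ge0}\|T^j\|<\infty .$$

Put $K=I-T$, and apply GMRES to $Ku=f$, which may be inconsistent. Define

$$\mathcal K_k=\{q(T)f:\deg q<k\},\qquad \rho_k=\min_{v\in\mathcal K_k}\|f-Kv\|.$$

We allow complex coefficients. Taking real parts shows that this does not change $\rho_k$. Thus

$$\|P(T)f\|\ge|P(1)|\,\rho_k\qquad\text{if }\deg P\le k. \tag{2.1}$$

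As in [1], there is no breakdown through step $k$ if $\dim K\mathcal K_k=k$. In that case $\sigma_{\min}(\bar H_k)$ is the minimum of $\|Kv\|/\|v\|$ over nonzero $v\in\mathcal K_k$.

For a function $h$ and for $0<\alpha<1$, define

$$\partial h(\lambda)=\frac{h(1)-h(\lambda)}{1-\lambda},\qquad F_\alpha(\lambda)=\frac{\alpha\lambda}{1-(1-\alpha)\lambda}=\alpha\sum_{j\ge0}(1-\alpha)^j\lambda^{j+1}.$$

The coefficients of $F_\alpha$ are nonnegative and sum to 1. For the rest of this section, fix $0<\alpha\le1/4$ and put $s=1-\alpha$. Direct calculation gives

$$\partial F_\alpha=\frac1{1-s\lambda},\qquad F_\alpha F_{2\alpha}=2F_\alpha-F_{2\alpha}. \tag{2.2}$$

Let $\Psi$ be either $F_\alpha$ or $F_\alpha F_{2\alpha}$, and set

$$\hat u=(\partial\Psi)(T)f,\qquad \varphi=\|f-K\hat u\|=\|\Psi(T)f\|.$$

The vector $\hat u$ is a weighted mean of the stationary iterates $\sum_{i<j}T^if$. It is used only in the analysis. Applying (2.1) to the Taylor polynomials of $\Psi$ gives

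$$\lim_{k\to\infty}\rho_k\le\varphi. \tag{2.3}$$

We also use the norm

$$[z]=\Big(\alpha\sum_{j\ge0}s^j\|T^jz\|^2\Big)^{1/2}\le\Gamma\|z\|.$$

If $Y$ commutes with $T$, then $[Yz]\le\|Y\|[z]$.

Let $R=s^{-1/2}$, $\Delta=\{|\lambda|\le R\}$, and $J(\lambda)=\alpha/(1-s\lambda)$. Then $J(1)=1$, and $|J|\le1+\sqrt s\le2$ on $\Delta$. Let $\mathcal S$ be the set of functions that are analytic near $\Delta$ and bounded by 1 on $\Delta$. Let $\nu$ be the harmonic measure of $\Delta$ at the point 1. Its density with respect to normalized arc length on $|\lambda|=R$ is $(R^2-1)/|\lambda-1|^2$.

We need two lemmas.

LEMMA 2.1. *If $h\in\mathcal S$, then for every vector $z$,*

$$\|(hJ)(T)z\|\le[z],\qquad \|(\partial h)(T)z\|\le\alpha^{-1}[z].$$

*Proof.* For $g=\sum g_j\lambda^j$, let $\|g\|_R^2=\sum|g_j|^2s^{-j}$. This is the mean of $|g|^2$ on $|\lambda|=R$. The Cauchy–Schwarz inequality gives $\|g(T)z\|\le\alpha^{-1/2}\|g\|_R[z]$. Now $\|hJ\|_R^2\le\|J\|_R^2=\alpha$. Moreover, since $\int h\,d\nu=h(1)$,

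$$\|\partial h\|_R^2=\frac1{R^2-1}\int|h-h(1)|^2d\nu\le\frac1{R^2-1}\le\frac1\alpha.\qquad\square$$

For a nonzero polynomial $P$, define the Mahler measure $\mathcal M(P)=\exp\int\log|P|\,d\nu$. Subharmonicity gives $\mathcal M(P)\ge|P(1)|$.

The next lemma divides a residual polynomial by its value at a shifted point, as in the theory of shifted systems [7]. We first reflect some of its zeros, so that this value cannot be small.

LEMMA 2.2. *Let $k\ge1$, $\deg P\le k$, and $P(1)=1$. Then there are $h\in\mathcal S$ and a polynomial $\Pi$ with $\deg\Pi<k$ such that*

$$\Psi=\Pi+\frac{12}{\mathcal M(P)}\,hJP. \tag{2.4}$$

*Proof.* On $|\lambda|=R$ we have $|\lambda-\zeta|=|R-\bar\zeta\lambda/R|$. Replace each factor $\lambda-\zeta$ of $P$ with $|\zeta|>R$ by $R-\bar\zeta\lambda/R$. The resulting polynomial $P_*$ has the same degree as $P$, all its zeros lie in $\Delta$, and $P_*/P\in\mathcal S$.

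If $|\zeta|>R$, then $\mathcal M(\lambda-\zeta)=|1-\zeta|$. If $|\zeta|\le R$, then $\mathcal M(\lambda-\zeta)=|R^2-\zeta|/R$. In both cases, the corresponding factor of $P_*$ has modulus $R\,\mathcal M(\lambda-\zeta)$ at $\lambda=R^2$. Since $|P_*|$ is nondecreasing on $[R,\infty)$,

$$|P_*(\lambda)|\ge\mathcal M(P)\qquad\text{for real }\lambda\ge R^2 .$$

For $a\in\{\alpha,2\alpha\}$, put $\lambda_a=1/(1-a)\in[R^2,2]$ and $J_a=a/(1-(1-a)\lambda)$. Then

$$F_a=J_a\Big(\lambda-\frac{\lambda_aP_*}{P_*(\lambda_a)}\Big)+\frac{\lambda_a}{P_*(\lambda_a)}J_aP_* .$$

The expression in parentheses vanishes at $\lambda_a$. Hence the first term is a polynomial of degree less than $k$.

On $\Delta$ we have $|1-(s-\alpha)\lambda|\ge1-sR+\alpha R\ge\alpha R$. Therefore $|1-s\lambda|\le2|1-(s-\alpha)\lambda|$, and so $|J_{2\alpha}|\le4|J|$. Since $J_\alpha=J$, (2.2) gives (2.4) with the constant $2\cdot2+2\cdot4=12$. $\square$

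These lemmas give the comparison theorem. It applies as long as GMRES has not yet reduced the residual to nearly that of $\hat u$.

THEOREM 2.3. *Let $k\ge1$ and $0<\theta<1$. Assume that $\rho_{k-1}>0$ and $\varphi\le(1-\theta)\rho_{k-1}$. Then every $v\in\mathcal K_k$ satisfies*

$$\alpha\|v\|\le102\,\Gamma\theta^{-1}[Kv], \tag{2.5}$$

$$\alpha\|v-\hat u\|\le2600\,\Gamma^2\theta^{-1}\big([f-Kv]+[f-K\hat u]\big). \tag{2.6}$$

*Moreover, there is no breakdown through step $k$, and $\sigma_{\min}(\bar H_j)\ge\theta\alpha/(102\,\Gamma^2)$ for $1\le j\le k$.*

*Proof.* Write $\rho=\rho_{k-1}$.

*Step 1: a bound on the Mahler measure.* Let $\deg P\le k$ and $P(1)=1$. By (2.1), (2.4), and Lemma 2.1,

$$\rho\Big(1-\frac{12}{\mathcal M(P)}\Big)\le\rho|\Pi(1)|\le\|\Pi(T)f\|\le\varphi+\frac{12\,[P(T)f]}{\mathcal M(P)} .$$

Therefore

$$\mathcal M(P)\le\frac{12}{\theta}\Big(1+\frac{[P(T)f]}{\rho}\Big). \tag{2.7}$$

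*Step 2: proof of (2.5).* Let $v=q(T)f$ with $\deg q<k$, and suppose first that $[Kv]\le\Gamma\rho$. Put $Q=(1-\lambda)q$, so that $Q(T)f=Kv$. Let $P_0$ be a minimizing residual polynomial for step $k-1$. Then $P_0(1)=1$ and $[P_0(T)f]\le\Gamma\rho$.

By (2.7), $\mathcal M(P_0+\zeta Q)\le36\Gamma/\theta$ whenever $|\zeta|=1$. Average the logarithm over $\zeta$. The integrand is bounded above, so the integrals can be interchanged, and Jensen's formula gives

$$\int\log\max(|P_0|,|Q|)\,d\nu\le\log(36\Gamma/\theta).$$

For $\varepsilon>0$, the Fejér–Riesz theorem provides a polynomial $\Phi$ without zeros in $\Delta$ such that

$$|\Phi|^2=|P_0|^2+|Q|^2+\varepsilon\qquad\text{on }|\lambda|=R .$$

We have $\log|\Phi(1)|=\int\log|\Phi|\,d\nu$ and $36\sqrt2<51$. By monotone convergence, we may choose $\varepsilon$ so that $|\Phi(1)|\le51\Gamma/\theta$.

Both $P_0/\Phi$ and $Q/\Phi$ belong to $\mathcal S$. Since $\partial(Q/\Phi)=-q/\Phi$, we have the identity

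$$\frac{q}{\Phi(1)}=\partial\Big(\frac{P_0}{\Phi}\Big)\,Q-\partial\Big(\frac Q\Phi\Big)\,P_0 .$$

Evaluate it at $T$ and apply it to $f$. Lemma 2.1 gives

$$\alpha\|v\|\le|\Phi(1)|\big([Kv]+[P_0(T)f]\big)\le102\,\Gamma\theta^{-1}\cdot\Gamma\rho .$$

Rescaling $v$ proves (2.5), including the case $[Kv]=0$.

*Step 3: proof of (2.6).* Write $z=f-Kv=P(T)f$, where $\deg P\le k$ and $P(1)=1$. Write (2.4) as $\Psi=\Pi+\psi P$. Since $\mathcal M(P)\ge1$, we have $|\psi(1)|\le12$ and $|\psi|\le24$ on $\Delta$. Lemma 2.1 gives $\|\psi(T)\|\le12\Gamma$. From

$$\partial\Psi=\partial\Pi+\psi(1)\,\partial P+(\partial\psi)P$$

we obtain $\hat u=v'+(\partial\psi)(T)z$ with $v'\in\mathcal K_k$. Hence

$$\alpha\|\hat u-v'\|\le24[z],\qquad [K(\hat u-v')]=[(\psi(1)I-\psi(T))z]\le24\Gamma[z].$$

It follows that $[K(v-v')]\le25\Gamma[z]+[f-K\hat u]$. Applying (2.5) to $v-v'$ proves (2.6).

*Step 4: no breakdown.* By (2.5), $K$ is injective on $\mathcal K_k$. Suppose that $\dim\mathcal K_k<k$, and take a nonzero polynomial $q$ of least degree with $q(T)f=0$. Then $\deg q<k$, so (2.1) and $\rho>0$ force $q=(1-\lambda)q_1$. But then $q_1(T)f$ is a nonzero null vector of $K$ in $\mathcal K_k$, a contradiction. Thus $\dim K\mathcal K_k=k$. The singular value bound follows from (2.5) and $[Kv]\le\Gamma\|Kv\|$. $\square$

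## 3. Stationary iterative methods as inner iterations.

Write $G=X^{\mathsf T}X$, where $X=A$ for BA-GMRES and $X=A^{\mathsf T}$ for AB-GMRES. Assume (1.2).

Dividing $A,b,\delta$ by $\sqrt\eta$ and $M,N$ by $\eta$ changes neither $x_k$ nor $\bar H_k$. The bounds in Theorems 4.1 and 5.1 are invariant under this scaling. We therefore take $\eta=1$ in section 3.1 and in the proofs of those theorems. We write $a\lesssim b$ if $a\le c_0b$ with $c_0$ depending only on $\beta$.

### 3.1. Estimates independent of the condition number.

Since $M=(W+G)/2$ and $N=(W-G)/2$, we have $\|M\|\le\beta/2$, $\|M^{-1}\|\le2$, and $\|H\|\le\beta$.

The next proof verifies Ritt's resolvent condition. The passage from that condition to bounds on powers is classical; see [4], [17].

LEMMA 3.1. *For $0\le\sigma<1$, $j\ge0$, and $i=0,1,2$,*

$$\|(1-\sigma)(I-\sigma H)^{-1}\|\le\gamma,\qquad \|H^j(I-H)^i\|\lesssim(j+1)^{-i}.$$

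*Proof.* For $|z|<1$, the number $\zeta=(1+z)/(1-z)$ has positive real part. Hence $\|(W+\zeta G)^{-1}\|\le1$. We have

$$(1-z)(I-zH)^{-1}=(W+\zeta G)^{-1}(W+G)=\zeta^{-1}I+(1-\zeta^{-1})(W+\zeta G)^{-1}W .$$

For $z=\sigma$, the last expression is a convex combination of matrices of norm at most $\gamma$. This proves the first bound.

The middle expression has norm at most $\beta$ for all $|z|<1$. Also, $(I-H)(I-zH)^{-1}=I-(1-z)H(I-zH)^{-1}$ has norm at most $1+\beta^2$. Thus

$$\|(I-H)^i(I-zH)^{-i-2}\|\lesssim|1-z|^{-2}.$$

The coefficient of $z^j$ in this matrix function is $\binom{j+i+1}{i+1}H^j(I-H)^i$. Apply Cauchy's formula on the circle $|z|^2=1-1/(j+2)$. There $|z|^{-j}\le2$, and the mean of $|1-z|^{-2}$ is $j+2$. This gives the second bound. $\square$

For $0<\alpha\le1/2$, put $s=1-\alpha$ and

$$t=\ell/\alpha,\qquad U_\alpha=(I-sH^\ell)^{-1}C^{(\ell)},\qquad \mathsf F_\alpha=F_\alpha(H^\ell).$$

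Since $C^{(\ell)}G=I-H^\ell$, we have $\mathsf F_\alpha=I-U_\alpha G$. The next lemma shows that $U_\alpha$ obeys the same estimates, up to constants, as the matrix $(G+t^{-1}I)^{-1}$ of Tikhonov regularization.

LEMMA 3.2. *There is $c_0$, depending only on $\beta$, such that*

$$\max\big(\|I-U_\alpha G\|,\ \|I-GU_\alpha\|\big)\le\gamma+c_0\sqrt\alpha. \tag{3.1}$$

*Both norms are also $\lesssim1$. Moreover,*

$$\|U_\alpha\|\lesssim t,\qquad \|\mathsf F_\alpha(I-H^\ell)\|\lesssim\alpha,\qquad \|\mathsf F_\alpha(I-H)\|+\|G\mathsf F_\alpha\|\lesssim t^{-1}, \tag{3.2}$$

$$\|XU_\alpha\|+\|U_\alpha X^{\mathsf T}\|\lesssim t^{1/2}, \tag{3.3}$$

$$\|X\mathsf F_\alpha\|+\|(I-GU_\alpha)X^{\mathsf T}\|+\|\mathsf F_\alpha M^{-1}X^{\mathsf T}\|\lesssim t^{-1/2}. \tag{3.4}$$

*Proof.* Let $\sigma=s^{1/\ell}$ and $a_i=(1-\sigma)\sigma^i/\alpha$ for $0\le i<\ell$. These weights sum to 1, and

$$\mathsf F_\alpha-(1-\sigma)(I-\sigma H)^{-1}=\alpha\sum_{j\ge0}s^j\sum_{i<\ell}a_i(H^\ell-H^i)H^{\ell j}.$$

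Lemma 3.1 gives $\|(H^\ell-H^i)H^{\ell j}\|\lesssim1/(j+1)$. For $j=0$ this is power boundedness. For $j\ge1$ it follows by telescoping into at most $\ell$ terms. By the Cauchy–Schwarz inequality, $\alpha\sum_js^j/(j+1)\lesssim\sqrt\alpha$. This proves (3.1) for $I-U_\alpha G$, and power boundedness gives $\|\mathsf F_\alpha\|\lesssim1$.

The splitting $G=M^{\mathsf T}-N^{\mathsf T}$ also satisfies (1.2). Since $U_\alpha=\sum_js^{\lfloor j/\ell\rfloor}H^jM^{-1}$, the corresponding matrix for that splitting is $U_\alpha^{\mathsf T}$. Hence the same two bounds hold for $I-GU_\alpha$. The series also gives $\|U_\alpha\|\lesssim t$.

Next, $\mathsf F_\alpha(I-H^\ell)=\alpha H^\ell(I-\mathsf F_\alpha)$ has norm $\lesssim\alpha$. Multiply the identity

$$\ell(I-H)=(I-H^\ell)+(I-H)^2\sum_{i<\ell}\sum_{r<i}H^r$$

by $\mathsf F_\alpha$. The double sum has fewer than $\ell^2$ terms, and

$$\|\mathsf F_\alpha(I-H)^2H^r\|\lesssim\alpha\sum_{j\ge1}(\ell j)^{-2}\lesssim\alpha/\ell^2 .$$

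Thus $\|\mathsf F_\alpha(I-H)\|\lesssim\alpha/\ell$. Since $G=M(I-H)$, (3.2) follows.

Finally, every matrix $Y$ satisfies

$$\|XY\|^2\le\|Y\|\|GY\|,\qquad \|YX^{\mathsf T}\|^2\le\|Y\|\|YG\|.$$

These give (3.3) and (3.4), because $(I-GU_\alpha)G=G\mathsf F_\alpha$ and $M^{-1}G=I-H$. $\square$

LEMMA 3.3. *Let $S=I-XM^{-1}X^{\mathsf T}$. Then $\|S\|\le1$ and $I-XU_\alpha X^{\mathsf T}=F_\alpha(S^\ell)$. For every vector $r$,*

$$\sum_{j\ge0}\|H^{\ell j}C^{(\ell)}X^{\mathsf T}r\|^2\le\ell\|r\|^2. \tag{3.5}$$

*Proof.* With $z=M^{-1}X^{\mathsf T}r$, the usual energy identity reads

$$\|Sr\|^2=\|r\|^2-z^{\mathsf T}Wz\le\|r\|^2-\|z\|^2.$$

Thus $\|S\|\le1$. Since $H^iM^{-1}X^{\mathsf T}=M^{-1}X^{\mathsf T}S^i$, telescoping gives $\sum_i\|H^iM^{-1}X^{\mathsf T}r\|^2\le\|r\|^2$. Grouping the terms in blocks of length $\ell$ proves (3.5). The same relation gives $XU_\alpha X^{\mathsf T}=(I-S^\ell)(I-sS^\ell)^{-1}=I-F_\alpha(S^\ell)$. $\square$

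### 3.2. Specific inner iterations.

Write $G=L+D+L^{\mathsf T}$, where $L$ is strictly lower triangular and $D$ is diagonal. Assume that $D$ is nonsingular.

For the Richardson and Cimmino methods, $W=2\omega^{-1}I-G$ and $W=2\omega^{-1}D-G$, respectively. These are positive definite for the parameter ranges in [15]. For SSOR with $0<\omega<2$, $M$ is positive definite and $N$ is positive semidefinite. For SOR with $0<\omega<2$,

$$W=(2/\omega-1)D+L-L^{\mathsf T}.$$

Hence (1.2) holds in all four cases. SOR is called NR-SOR when $X=A$. It is called NE-SOR, or the Kaczmarz method, when $X=A^{\mathsf T}$.

For SOR with $D=I$, we can take

$$\eta=\frac{2-\omega}{\omega},\qquad \gamma=\big(1+\eta^{-2}\|L-L^{\mathsf T}\|^2\big)^{1/2},\qquad \beta=\gamma+\|G\|/\eta .$$

If each row of $X$ has at most $q$ nonzero entries, the Cauchy–Schwarz inequality gives $\|\,|X|\,\|^2\le q$. Then $\|G\|$ and $\|L-L^{\mathsf T}\|$ are at most $q$, so $\beta$ and $\gamma$ are bounded in terms of $q$ and $\omega$ alone. For multicolor orderings we have the following.

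LEMMA 3.4. *Suppose that the columns of $X$ form $p$ consecutive groups, each of them orthonormal. Then SOR with $0<\omega<2$ satisfies (1.2) with $\eta=(2-\omega)/\omega$, $\gamma=\tau_p(\omega)$, and $\beta=\gamma+p/\eta$, where*

$$\tau_p(\omega)=\Big(1+\frac{\omega^2}{(2-\omega)^2}\cot^2\frac{\pi}{2p}\Big)^{1/2}.$$

*Proof.* Write $X=[X_1,\dots,X_p]$. Then $\|G\|\le p$. Let $\Sigma=(\operatorname{sign}(i-j))_{i,j=1}^p$ and $V=\operatorname{diag}(X_1,\dots,X_p)$. Then $\|V\|=1$ and $L-L^{\mathsf T}=V^{\mathsf T}(\Sigma\otimes I)V$.

We have $\Sigma=Z+\dots+Z^{p-1}$, where $Z$ is the skew-cyclic shift, an orthogonal matrix with $Z^p=-I$. Thus $\Sigma$ is normal, with eigenvalues $(1+\zeta)/(1-\zeta)$ for $\zeta^p=-1$. Hence $\|\Sigma\|=\cot(\pi/2p)$. $\square$

## 4. BA-GMRES method.

BA-GMRES minimizes $\|B(b-Ax_k)\|$, whereas (1.3) tests $\|b-Ax_k\|$. The norm $[\,\cdot\,]$ and (3.5) connect the two quantities.

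All the iterates lie in $\mathcal R(B)\subset M^{-1}\mathcal R(A^{\mathsf T})$. The error bound must therefore involve the distance from $x$ to this subspace. Define

$$E_{BA}=\inf_w\Big(\|x-\eta M^{-1}A^{\mathsf T}w\|+\sqrt{\delta\|w\|}\Big)+\frac{\ell\delta}{\sqrt\eta}.$$

THEOREM 4.1. *Assume (1.1), and let the splitting of $A^{\mathsf T}A$ satisfy (1.2). Let $\tau>1$. Then BA-GMRES with $\ell$ inner iterations meets (1.3) without breakdown. At the first such step $k$,*

$$\|x_k-x\|\le cE_{BA},\qquad\text{and, if }k\ge1,\qquad \sigma_{\min}(\bar H_k)\ge\frac{\ell\delta^2}{c\,\eta E_{BA}^2}.$$

*The constant $c$ depends only on $\beta$ and $\tau$.*

*Proof.* Take $\eta=1$ and write $E=E_{BA}$. We use section 2 with $T=H^\ell$, $K=BA$, $f=Bb$, and $\Psi=F_\alpha F_{2\alpha}$. By Lemma 3.1, $\Gamma\lesssim1$.

*Step 1: choice of $\alpha$.* Write $x=d+M^{-1}A^{\mathsf T}w$ with $\|d\|+\sqrt{\delta\|w\|}\le E$. Let $\Lambda\ge4$ be an integer, to be fixed below, and put

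$$\alpha_i=4^{-i}\frac{\ell\delta^2}{\Lambda E^2},\qquad 0\le i<\Lambda .$$

Since $E\ge\ell\delta$, each $\alpha=\alpha_i$ and $t=\ell/\alpha$ satisfy

$$\ell\alpha\le1/\Lambda,\qquad \Lambda E^2\le t\delta^2\le4^\Lambda\Lambda E^2. \tag{4.1}$$

By Lemma 3.2,

$$\|\mathsf F_\alpha x\|\lesssim\|d\|+\|w\|/\sqrt t\lesssim\delta\sqrt{t/\Lambda}. \tag{4.2}$$

Consider the sequences $a=(\|T^{j+1}Be\|)_{j\ge0}$ and $g_i=(\sqrt{\alpha_i}(1-\alpha_i)^j)_{j\ge0}$. By (3.5), $\|a\|^2\le\ell\delta^2$. Moreover,

$$(g_i,g_{i'})=\frac{\sqrt{\alpha_i\alpha_{i'}}}{\alpha_i+\alpha_{i'}-\alpha_i\alpha_{i'}}\le2^{-|i-i'|}.$$

The Gram matrix of the $g_i$ therefore has norm at most 3, and $\sum_i(g_i,a)^2\le3\ell\delta^2$. Since $\|\mathsf F_{\alpha_i}Be\|\le\sqrt{\alpha_i}\,(g_i,a)$, some $\alpha=\alpha_i$ satisfies

$$\|\mathsf F_\alpha Be\|\le\delta\sqrt{3\ell\alpha/\Lambda}. \tag{4.3}$$

Fix this $\alpha$.

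*Step 2: the comparison vector.* By (2.2), the vector $\hat u$ is $\hat x=(2U_\alpha-U_{2\alpha})A^{\mathsf T}b$. Using Lemma 3.3, we find

$$\begin{aligned}
x-\hat x&=\mathsf F_{2\alpha}\mathsf F_\alpha x-(2U_\alpha-U_{2\alpha})A^{\mathsf T}e,\\
b-A\hat x&=\Psi(S^\ell)e+A\mathsf F_{2\alpha}\mathsf F_\alpha x,\\
B(b-A\hat x)&=\mathsf F_{2\alpha}\mathsf F_\alpha Be+\mathsf F_{2\alpha}(I-T)\mathsf F_\alpha x .
\end{aligned}$$

Here $\|\Psi(S^\ell)\|\le1$. By Lemma 3.2, (4.2), and (4.3), there is $c_1>0$, depending only on $\beta$, such that

$$\|x-\hat x\|\le c_1\delta\sqrt t,\qquad \|b-A\hat x\|\le\Big(1+\frac{c_1}{\sqrt\Lambda}\Big)\delta,\qquad \varphi\le\xi:=c_1\delta\sqrt{\ell\alpha/\Lambda}. \tag{4.4}$$

*Step 3: the stopping rule is met.* Let $k'$ be the first index with $\rho_{k'}\le2\xi$. It exists by (2.3). If $k'\ge1$, Theorem 2.3 applies at step $k'$ with $\theta=1/2$. In particular, there is no breakdown through that step. The vector $v=x_{k'}-\hat x$ satisfies

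$$\|Kv\|\le3\xi,\qquad \|v\|\lesssim\xi/\alpha. \tag{4.5}$$

For $k'\ge1$, the second bound follows from (2.6). For $k'=0$, it follows from $\|f\|\le2\xi$ and $\|(\partial\Psi)(T)\|\lesssim1/\alpha$.

Now

$$v=\mathsf F_\alpha v+\big(I+(1-\alpha)\alpha^{-1}\mathsf F_\alpha\big)Kv .$$

We have $\|A\|^2\le\beta$ and $\alpha\sqrt t=\sqrt{\ell\alpha}\le1$. Hence (3.4) and (4.5) give

$$\|Av\|\lesssim\xi/\sqrt{\ell\alpha}\lesssim\delta/\sqrt\Lambda .$$

By (4.4), we can fix $\Lambda$, depending only on $\beta$ and $\tau$, so that $\|b-A\hat x\|$ and $\|b-Ax_{k'}\|$ are both at most $\tau\delta$. Thus (1.3) is first met at some $k\le k'$.

*Step 4: the error.* If $k'=0$, then $k=0$, and (4.5) gives $\|x_k-\hat x\|\lesssim\delta\sqrt t$. Otherwise, apply (2.6) to $x_k\in\mathcal K_{k'}$. By (3.5), $[Br]\le\sqrt{\ell\alpha}\,\|r\|$ for every $r$. Therefore

$$\|x_k-\hat x\|\lesssim\sqrt t\,\big(\|b-Ax_k\|+\|b-A\hat x\|\big)\le2\tau\delta\sqrt t .$$

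The error bound now follows from (4.4) and (4.1). The singular value bound follows from Theorem 2.3 and (4.1). $\square$

Taking $w=0$ bounds $\|x_k\|$ by a constant times $\|x\|+\ell\delta/\sqrt\eta$. This holds for *every* $x$ with $\|b-Ax\|\le\delta$, including the shortest one.

## 5. AB-GMRES method.

Write the iterates as $x_k=Bu_k=A^{\mathsf T}y_k$, where $y_k=C^{(\ell)}u_k$. Define

$$E_{AB}=\inf_w\Big(\|x-A^{\mathsf T}w\|+\sqrt{\delta\|w\|}\Big)+\delta\sqrt{\ell/\eta}.$$

In contrast to Theorem 1.1, the next theorem allows $b\notin\mathcal R(A)$.

THEOREM 5.1. *Assume (1.1), and let the splitting of $AA^{\mathsf T}$ satisfy (1.2). Let $\tau>\gamma$. Then AB-GMRES with $\ell$ inner iterations meets (1.3) without breakdown. At the first such step $k$,*

$$\|x_k-x\|\le cE_{AB},\qquad \|y_k\|\le cE_{AB}^2/\delta,$$

*and, if $k\ge1$, $\sigma_{\min}(\bar H_k)\ge\ell\delta^2/(c\,\eta E_{AB}^2)$. The constant $c$ depends only on $\beta$, $\gamma$, and $\tau$.*

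*Proof.* Take $\eta=1$ and write $E=E_{AB}$. We use section 2 with $K=AB$, $T=MH^\ell M^{-1}$, $f=b$, and $\Psi=F_\alpha$. Again $\Gamma\lesssim1$.

Write $x=d+A^{\mathsf T}w$ with $\|d\|+\sqrt{\delta\|w\|}\le E$. For $\Lambda\ge4$, put $t=\Lambda E^2/\delta^2$ and $\alpha=\ell/t$. Then

$$\alpha\le1/\Lambda,\qquad \|d\|\le\delta\sqrt{t/\Lambda},\qquad \|w\|\le\delta t/\Lambda .$$

Let $\hat y=C^{(\ell)}\hat u=U_\alpha b$ and $\hat x=A^{\mathsf T}\hat y$. Since $b=e+Ad+Gw$,

$$\begin{aligned}
b-A\hat x&=(I-GU_\alpha)e+(I-GU_\alpha)Ad+G\mathsf F_\alpha w,\\
x-\hat x&=F_\alpha(S^\ell)d+A^{\mathsf T}\mathsf F_\alpha w-A^{\mathsf T}U_\alpha e,\\
\hat y&=U_\alpha e+U_\alpha Ad+(I-\mathsf F_\alpha)w .
\end{aligned}$$

Lemmas 3.2 and 3.3 give, with $c_1$ depending only on $\beta$,

$$\varphi\le\Big(\gamma+\frac{c_1}{\sqrt\Lambda}\Big)\delta,\qquad \|x-\hat x\|\le c_1\delta\sqrt t,\qquad \|\hat y\|\le c_1\delta t. \tag{5.1}$$

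Fix $\Lambda\ge4$ so that $c_1/\sqrt\Lambda\le(\tau-\gamma)/2$. By (2.3), there is a first $k$ with $\rho_k\le\tau\delta$.

If $k\ge1$, Theorem 2.3 applies with $\theta=(\tau-\gamma)/(2\tau)$. It excludes breakdown and gives the singular value bound. Since $\|C^{(\ell)}\|\lesssim\ell$, (2.6) also gives

$$\|y_k-\hat y\|\lesssim\theta^{-1}\tau\delta t .$$

If $k=0$, the same inequality follows from $\|b\|\le\tau\delta$ and $\|U_\alpha\|\lesssim t$. In both cases $\|G(y_k-\hat y)\|\le2\tau\delta$. Hence

$$\|x_k-\hat x\|^2=(y_k-\hat y)^{\mathsf T}G(y_k-\hat y)\lesssim\theta^{-1}\tau^2\delta^2t .$$

Together with (5.1) and $t\delta^2=\Lambda E^2$, this completes the proof. $\square$

### 5.1. Convergence rates.

COROLLARY 5.2. *Let $0<\mu\le1/2$. In Theorem 5.1, suppose that $x=(A^{\mathsf T}A)^\mu v$ and $\ell\le\eta(\|v\|/\delta)^{2/(2\mu+1)}$. Then*

$$\|x_k-x\|\le4c\,\|v\|^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}. \tag{5.2}$$

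*The same bound holds in Theorem 4.1 if $x=\eta M^{-1}(A^{\mathsf T}A)^\mu v$ and $\ell^2\le\eta(\|v\|/\delta)^{2/(2\mu+1)}$.*

*Proof.* Split the singular value expansion at $\sigma=(\delta/\|v\|)^{1/(2\mu+1)}$. This gives $(A^{\mathsf T}A)^\mu v=d+A^{\mathsf T}w$ with $\|d\|\le\sigma^{2\mu}\|v\|$ and $\|w\|\le\sigma^{2\mu-1}\|v\|$. Each of the three terms in $E_{AB}$ is then at most $\sigma^{2\mu}\|v\|$. For $E_{BA}$, use in addition $\|\eta M^{-1}\|\le2$. $\square$

Under the source condition $x=(A^{\mathsf T}A)^\mu v$, no method improves on the order in (5.2) in general [6, Chapter 3].

The proofs of Theorems 4.1 and 5.1 do not use finite dimensionality. They apply to bounded operators between real Hilbert spaces, with the inverses in section 3.1 supplied by the Lax–Milgram lemma. For fixed $\ell$, $E_{AB}\to0$ as $\delta\to0$ whenever $x\perp\mathcal N(A)$. Likewise, $E_{BA}\to0$ whenever $Mx\perp\mathcal N(A)$. Thus both methods are regularization methods in the classical sense, each for the solution selected by its own condition.

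### 5.2. Numerically rank-deficient problems.

If $A$ is a small perturbation of a rank-deficient matrix, the error is linear in $\delta$. The method needs no knowledge of the numerical rank.

THEOREM 5.3. *Let $A_0\ne0$ have smallest positive singular value $\sigma$, and let $\|A-A_0\|\le\varepsilon\le\sigma/2$. Let $x\in\mathcal R(A_0^{\mathsf T})$, and let $\delta>0$ satisfy*

$$\delta\ge\|b-A_0x\|+\varepsilon\|x\|.$$

*Assume (1.2) for $AA^{\mathsf T}$, and let $\tau>\gamma$. Then AB-GMRES applied to $A$ and $b$, and stopped by (1.3), gives*

$$\|x_k-x\|\le c\,\delta\Big(\frac1\sigma+\frac{\varepsilon\ell}{\eta}\Big),$$

*where $c$ depends only on $\beta$, $\gamma$, and $\tau$.*

*Proof.* Since $\|b-Ax\|\le\delta$, Theorem 5.1 applies. Write $x=A_0^{\mathsf T}w$ with $\|w\|\le\|x\|/\sigma$. Then $\|x-A^{\mathsf T}w\|\le\varepsilon\|w\|\le\delta/\sigma$. Hence

$$\varepsilon\|y_k\|\le3c\,\varepsilon\Big(\frac{\delta}{\sigma^2}+\|w\|+\frac{\delta\ell}{\eta}\Big)\le5c\,\delta\Big(\frac1\sigma+\frac{\varepsilon\ell}\eta\Big).$$

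The component of $x_k-x$ in $\mathcal N(A_0)$ equals that of $(A-A_0)^{\mathsf T}y_k$, so its norm is at most $\varepsilon\|y_k\|$. The orthogonal component has norm at most

$$\frac{\|A_0(x_k-x)\|}{\sigma}\le\frac{(\tau+1)\delta}{\sigma}+\frac12\|x_k-x\|.$$

Adding the two bounds and enlarging $c$ proves the theorem. $\square$

For $\varepsilon\sigma\ell\le\eta$, the bound is a constant times $\delta/\sigma$. This is the sensitivity of $x$ to noise of size $\delta$ even when $A_0$ is known exactly.

## 6. Sharpness.

For the conjugate gradient method on the normal equations, every $\tau>1$ and every $\mu>0$ are admissible [6], [18]. We show that neither statement carries over to AB-GMRES with NE-SOR inner iterations.

### 6.1. The discrepancy factor.

Suppose that the rows of $A$ form $p$ consecutive orthonormal groups. By Lemma 3.4, Theorem 5.1 holds for every $\tau>\tau_p(\omega)$, with $c$ depending only on $p$, $\omega$, and $\tau$. For $\omega=1$, this threshold is $1/\sin(\pi/2p)$. It cannot be lowered.

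THEOREM 6.1. *Let $p\ge2$, $0<\omega<2$, $\ell\ge1$, and $0<\tau<\tau_p(\omega)$. For AB-GMRES with NE-SOR inner iterations on $p\times p$ matrices with unit rows, the following hold.*

1. *There is a problem (1.1) for which the method breaks down before (1.3) is met.*
2. *There is a family of problems (1.1), with nonsingular matrices and fixed $x$ and $\delta$, for which the error at the stopping index is unbounded.*

*Proof.* Let $v_0=(\cos((2i-1)\pi/2p))_{i=1}^p$. This vector is orthogonal to $\mathbf 1=(1,\dots,1)^{\mathsf T}$. In the notation of Lemma 3.4, it lies in the invariant plane of $Z$ for the eigenvalues $\exp(\pm\mathrm i\pi/p)$. Thus $\|\Sigma v_0\|=\cot(\pi/2p)\|v_0\|$.

Let $P$ be the orthogonal projector onto $v_0^\perp$. For $\kappa>0$, scale $\mathbf 1\mathbf 1^{\mathsf T}+\kappa P$ symmetrically to have unit diagonal. Call the result $G$, and let $A=G^{1/2}$. Then $A$ has unit rows, and $\mathcal N(G)$ is spanned by a unit vector $v$. As $\kappa\to0$, we have $L-L^{\mathsf T}\to\Sigma$ and, with a suitable sign, $v\to v_0/\|v_0\|$.

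Put $b=Wv=2Mv$. Its distance from $\mathcal R(A)$ is $v^{\mathsf T}Wv=\eta$, whereas

$$\|b\|^2=\eta^2+\|(L-L^{\mathsf T})v\|^2\to\eta^2\tau_p(\omega)^2 .$$

Fix $\kappa$ and $\delta$ such that $\eta<\delta<\|b\|/\tau$, and let $x$ be a least squares solution. Then (1.1) holds, and (1.3) fails at $k=0$. Since $Hv=v$, we have $Bb=2\ell A^{\mathsf T}v=0$. The method therefore breaks down at the first step. This proves part 1.

For part 2, let $G_\varepsilon=(G+\varepsilon I)/(1+\varepsilon)$ and $A_\varepsilon=G_\varepsilon^{1/2}$, with SOR matrix $M_\varepsilon$. Zero is a simple eigenvalue of $GM^{-1}$, because its null space is one-dimensional and $I-GM^{-1}$ is power bounded. Hence $G_\varepsilon M_\varepsilon^{-1}$ has real eigenvectors $b_\varepsilon\to b$ whose eigenvalues are real, nonzero, and tend to zero.

For small $\varepsilon>0$, we have $\|b_\varepsilon-A_\varepsilon x\|\le\delta$ and $\|b_\varepsilon\|>\tau\delta$. The vector $b_\varepsilon$ is also an eigenvector of the preconditioned matrix, with a nonzero eigenvalue. Thus the method stops at $x_1=A_\varepsilon^{-1}b_\varepsilon$. Since $b\notin\mathcal R(A)$, these vectors are unbounded as $\varepsilon\to0$. $\square$

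### 6.2. The source exponent.

The next theorem shows that no stopping rule extends (5.2) to $\mu>1/2$ with a constant that is uniform over matrices with unit rows.

THEOREM 6.2. *Let $0<\omega<2$ and $\ell\ge1$. There is $c'>0$ such that, for every sufficiently small $\delta$, there is a problem (1.1) with the following properties. The matrix $A$ is $2\times2$ with unit rows. For every $\mu>0$, we have $x=(A^{\mathsf T}A)^\mu v$ for some $v$ with $\|v\|\le1$. Every iterate of AB-GMRES with NE-SOR inner iterations satisfies $\|x_k-x\|\ge c'\sqrt\delta$.*

*Proof.* Put $\vartheta=\sqrt\delta$ and

$$A=\begin{bmatrix}\cos\vartheta&\sin\vartheta\\ \cos\vartheta&-\sin\vartheta\end{bmatrix},\qquad x=\begin{bmatrix}1\\0\end{bmatrix},\qquad e=\frac{\delta}{\sqrt2}\begin{bmatrix}1\\-1\end{bmatrix}.$$

The source conditions hold for small $\delta$, because $A^{\mathsf T}Ax=(2\cos^2\vartheta)x$. The error of $x_0$ is 1. If a second step is taken, then $x_2=A^{-1}b$, whose error is $\delta/(\sqrt2\sin\vartheta)\ge\sqrt{\delta/2}$.

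It remains to consider $x_1$, which is a multiple of $A^{\mathsf T}C^{(\ell)}b$. At $\vartheta=0$ we have $b=\mathbf 1$ and $G=\mathbf 1\mathbf 1^{\mathsf T}$, and

$$M^{-1}\mathbf 1=\omega(1,1-\omega)^{\mathsf T},\qquad (I-GM^{-1})\mathbf 1=(1-\omega)^2\mathbf 1 .$$

Thus $C^{(\ell)}b$ tends to a positive multiple of $(1,1-\omega)^{\mathsf T}$ as $\vartheta\to0$. The line spanned by $A^{\mathsf T}C^{(\ell)}b$ therefore has slope $(\omega/(2-\omega)+o(1))\vartheta$. Its distance from $x$ is at least a positive constant times $\vartheta$. $\square$

## 7. Conclusions.

Under Keller's condition on the splitting, inner-iteration GMRES reaches a fixed multiple of the noise level with controlled iterates and a controlled Hessenberg matrix. Every multiple larger than 1 is admissible for BA-GMRES, and every multiple larger than $\gamma$ for AB-GMRES. The bounds involve neither a Jordan basis nor the smallest singular value of $A$. For AB-GMRES, they give the optimal order of accuracy for $0<\mu\le1/2$ under the stated restriction on $\ell$, and an error linear in the noise for numerically rank-deficient problems. For NE-SOR, the worst-case threshold $\tau_p(\omega)$ and the limit $\mu=1/2$ are exact.

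The constants have not been optimized. We have not treated rounding errors, restarts, or the borderline case $\tau=\tau_p(\omega)$.
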